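# Online Convex Optimisation: The Optimal Regret for all Tilings Simultaneously

Claude

*Autonomous unpublished manuscript*

## Abstract

In online convex optimisation, one algorithm can have regret of order $\sum_k\sqrt{\Lambda_k}$ against every segmentation of time into segments of lengths $\Lambda_k$. We ask whether this is special to time. Each trial is attached to a site in $\mathbb{R}^D$, the sites arrive in adversarial order, and segmentations become tilings by axis-parallel boxes. When the sites form a grid of any fixed dimension, we achieve the optimal regret on all tilings simultaneously, in polylogarithmic time per trial. For an arbitrary known set of $T$ sites the answer depends on the dimension. Not knowing the tiling costs only a constant factor when $D\le 3$, and costs a worst-case factor of $\Theta(\sqrt{\ln\ln T})$ for each fixed $D\ge 4$. Existing methods lose a factor of $\sqrt{\ln T}$.

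## 1 Introduction

In online convex optimisation a learner repeatedly picks an action and is then shown a convex loss function. If the trials are cut into segments of lengths $\Lambda_k$, and the learner is compared with the best action of each segment, then the minimax regret is $\Theta(\sum_k\sqrt{\Lambda_k})$. Pasteris, Hicks, Mavroudis and Herbster [13] showed that the learner need not be told the segmentation. Their algorithm RESET attains this rate on all segmentations at once, removing a factor of $\sqrt{\ln T}$ from earlier bounds.

Time is often only one of several coordinates of a trial. A trial might concern a pixel in a frame of a video, or a location on a given day. The best action may then change in one region for one period, and in another region for another. The analogue of a segmentation is a *tiling* by boxes. If the $k$-th tile holds $\Lambda_k$ trials, then a learner who knows the tiling again has minimax regret $\Theta(\sum_k\sqrt{\Lambda_k})$. Can this be matched on all tilings simultaneously?

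There is reason for doubt. RESET recurses over a binary tree, which works because every segmentation can be cheaply refined to one formed by repeated halving. In three dimensions boxes can interlock, so that every cut across the domain passes through a tile.

We answer the question, up to constants, in every fixed dimension $D$.

- If the trials form a grid, the answer is yes for all $D$. Our meta-algorithm MOSAIC takes $\mathcal{O}(\ln^{D+1}T)$ time per trial. It rests on a cancellation property of tilings that survives interlocking.
- If the trials form an arbitrary known point set, the answer is yes for $D\le3$. In higher dimensions a factor of $\mathcal{O}(\sqrt{\ln\ln T})$ suffices. Our algorithm for this case, PEEL, is not computationally efficient.
- For $D\ge4$ there are point sets on which every algorithm loses a factor of $\Omega(\sqrt{\ln\ln T})$.

**Related works:** Strongly adaptive algorithms [7, 11] bound the regret on each interval of time, with a logarithmic overhead. The work [13] removed this overhead for whole segmentations, and the later work [16] converts switching regret bounds into dynamic regret bounds. All of these concern the time axis only. For general regions the standard tool is *specialists* [8, 3]. Running one specialist per box under the algorithm of [11] or [12] gives a regret of $\mathcal{O}(\sum_k\sqrt{\Lambda_k\ln T})$. This is the best previous bound that we know of for tilings with $D\ge2$. The work [6] uses our protocol on grids, with squared loss and dyadic boxes as specialists, and also pays a logarithm for each tile. The works [17, 9] compete with the prunings of a fixed tree.

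On the geometric side, [2] and [10] study tilings that cannot be formed by recursive cutting. Our result for arbitrary sites in three dimensions uses a theorem of [14] on graphs whose disjoint edges have disjoint bounding boxes. The work [15] showed that this theorem fails in four dimensions. That alone does not give a regret lower bound, since splitting a tile in two costs only a constant factor. Our construction therefore separates long paths as well as edges.

**Notation:** Let $[n]:=\{1,\dots,n\}$ and $c:=2+\sqrt2$. For a finite non-empty $A\subset\mathbb{R}^D$, let $\operatorname{box}(A)$ be the smallest closed axis-parallel box containing $A$. For a vector $\boldsymbol j$ of non-negative integers, let $|\boldsymbol j|$ be the sum of its components.

## 2 Problem and Results

Here we define the problem and our notion of regret. We then state our results, first for grids and then for arbitrary sites.

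### 2.1 Online Convex Optimisation with Sites

We are given a convex set $\mathcal X$ of *actions*, a class $\mathcal L$ of convex functions from $\mathcal X$ to $[0,1]$ containing the zero function, and a set $V\subset\mathbb{R}^D$ of $T$ *sites*. The number $D$ is unrelated to the dimension of $\mathcal X$. Trial $t\in[T]$ has three steps:

1. A previously unvisited site $v_t\in V$ is revealed.
2. We choose an action $\boldsymbol x_t\in\mathcal X$.
3. A loss function $\ell_t\in\mathcal L$ is revealed.

Our algorithms are deterministic, so their bounds hold even when the order and the losses are chosen adaptively.

We assume a *base algorithm* which, given any $\Lambda$, has regret at most $\gamma\sqrt\Lambda$ against every fixed action over any $\Lambda$ trials. Online gradient descent [18] is an example when $\mathcal X$ and the gradients are bounded. For $N$ experts, Hedge has $\gamma\in\mathcal O(\sqrt{\ln N})$.

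Our lower bounds hold already for the *sign game*, in which $\mathcal X=[-1,1]$ and the loss at site $v$ is $(1-\sigma_vx)/2$ for some $\sigma_v\in\{-1,1\}$.

### 2.2 Tiling Regret

A *tiling* of a finite subset of $\mathbb{R}^D$ is a partition of it into non-empty sets, called *tiles*, whose bounding boxes are pairwise disjoint. For $A\subseteq V$ and a tiling $\mathcal S$ of $V$ define:

$$R(A):=\sup_{\boldsymbol x^*\in\mathcal X}\sum_{t:\,v_t\in A}\big(\ell_t(\boldsymbol x_t)-\ell_t(\boldsymbol x^*)\big)\quad;\quad R^\dagger(\mathcal S):=\sum_{A\in\mathcal S}R(A)\quad;\quad\|\mathcal S\|:=\sum_{A\in\mathcal S}\sqrt{|A|}\,.$$

We call $R^\dagger(\mathcal S)$ the *tiling regret*. When $V=[T]$ and $v_t=t$, it is the switching regret of [13]. Note that $\|\mathcal S\|\ge\sqrt T$. The following standard fact shows that $\|\mathcal S\|$ is the right benchmark.

**Theorem 2.1.** *In the sign game, for any tiling $\mathcal S$ and any algorithm, even one that knows $\mathcal S$, there are losses for which $R^\dagger(\mathcal S)\ge\|\mathcal S\|/\sqrt8$.*

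*Proof.* With independent uniform signs, Khintchine's inequality gives $\mathbb E[R(A)]=\frac12\mathbb E|\sum_{v\in A}\sigma_v|\ge\sqrt{|A|/8}$. Sum over the tiles. □

Some advance knowledge of the sites is needed. Otherwise, even on a line, an adversary can place the sites by bisection so that random signs agree with a threshold. This forces linear regret against two tiles.

### 2.3 Grids

Our first main result matches Theorem 2.1 on all tilings of a grid.

**Theorem 2.2.** *Let $V=[2^{\tau_1}]\times\dots\times[2^{\tau_D}]$. For every tiling $\mathcal S$ of $V$,* MOSAIC *has:*

$$R^\dagger(\mathcal S)\le c^D\left(\gamma+2(4D)^{D+2}\right)\|\mathcal S\|\,.$$

*Proof.* See Sections 4.1 and 4.2. □

Other side lengths change only the constant. Round them up to powers of two, and imagine that the new sites are visited last, with zero loss. The new sites split into at most $D$ boxes, which add at most $\sqrt{D2^DT}\le\sqrt{D2^D}\,\|\mathcal S\|$ to $\|\mathcal S\|$.

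**Theorem 2.3.** *For fixed $D$, each trial of* MOSAIC *runs $\mathcal O(\ln^DT)$ instances of the base algorithm for one step, averages and evaluates their actions, and performs $\mathcal O(\ln^{D+1}T)$ further arithmetic operations. In total it stores $\mathcal O(T)$ instances and numbers.*

*Proof.* In Section 3.1 there are $\prod_i(\tau_i+1)$ shapes and at most $2^DT$ dyadic boxes. Each tree has height at most $\log_2T$ and at most twice as many vertices as leaves. □

### 2.4 Arbitrary Sites

Without the grid, the price of not knowing the tiling changes between dimensions three and four.

**Theorem 2.4.** *There is an absolute constant $C$ such that, for every set $V\subset\mathbb{R}^D$ of $T\ge8$ sites and every tiling $\mathcal S$ of $V$,* PEEL *has:*

$$R^\dagger(\mathcal S)\le\begin{cases}C(\gamma+1)\,\|\mathcal S\|&\text{if }D\le3\,,\\[2pt] C\left(\gamma\sqrt D+D\sqrt{\ln\ln T}\right)\|\mathcal S\|&\text{if }D\ge4\,.\end{cases}$$

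*Proof.* See Sections 4.3 and 4.4. □

**Theorem 2.5.** *For all $D\ge4$ and $T\ge8$ there is a set of $T$ sites in $\mathbb{R}^D$ with the following property. For any fixed order of the sites and any algorithm for the sign game, there are losses and a tiling $\mathcal S$ for which:*

$$R^\dagger(\mathcal S)\ge\tfrac1{50}\sqrt{\ln\ln T}\;\|\mathcal S\|\,.$$

*For randomised algorithms this holds in expectation.*

*Proof.* See Section 4.5. □

We do not know whether Theorem 2.4 can be attained in polynomial time, and we have not optimised the dependence on $D$ in either upper bound.

## 3 The Algorithms

In this section we describe MOSAIC, compare it with RESET, and then describe PEEL.

### 3.1 MOSAIC

A *dyadic interval* is a set of the form $\{a2^j+1,\dots,(a+1)2^j\}$ for integers $a,j\ge0$. Any two are nested or disjoint. A *dyadic box* is a subset of the grid $V$ that is a product of dyadic intervals. Its *shape* is the vector $\boldsymbol j$ for which side $i$ has length $2^{j_i}$, so that it has $2^{|\boldsymbol j|}$ sites.

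For a dyadic box $Q\ne V$, define its *enlargement* ${\uparrow}Q$ by doubling every side that can be doubled. That is, each side other than a full side $[2^{\tau_i}]$ is replaced by the dyadic interval of twice the length that contains it.

Each shape $\boldsymbol j$ has its own tree $\mathcal B_{\boldsymbol j}$. The leaves are the dyadic boxes of shape $\boldsymbol j$, the parent of $Q$ is ${\uparrow}Q$, and the root is $V$. The vertices at height $h$ partition $V$, and their $i$-th sides have length $2^{\min(j_i+h,\tau_i)}$. Each internal vertex has between $2$ and $2^D$ children.

Each dyadic box $B$ hosts an instance of the base algorithm with parameter $|B|$, which sees only the trials with $v_t\in B$. Each vertex $Q$ of $\mathcal B_{\boldsymbol j}$ holds a weight $W_{\boldsymbol j}(Q)$, initially $1$. Define:

$$\theta:=2^{-D}\quad;\quad\mu(w):=\frac{\theta w}{1-\theta+\theta w}\quad;\quad\eta_{\boldsymbol j}:=2^{-1-|\boldsymbol j|/2}\,.$$

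**Algorithm 1** MOSAIC

```
for t ∈ [T] do
    receive v_t
    for each shape j do
        P^j   ← the vertices of B_j containing v_t, from leaf to root
        w_t^j ← the action of the instance hosted by that leaf
        p_t^j ← the product of μ(W_j(Q)) over Q ∈ P^j
    end for
    x_t ← (Σ_j p_t^j w_t^j) / (Σ_j p_t^j)
    receive ℓ_t and pass it to the instances just queried
    for each shape j do
        r_t^j ← ℓ_t(x_t) − ℓ_t(w_t^j)
        δ ← η_j r_t^j
        for Q ∈ P^j, from leaf to root, do
            m ← μ(W_j(Q))
            W_j(Q) ← (1 + δ) W_j(Q)
            δ ← m δ
        end for
    end for
end for
```

The number $p_t^{\boldsymbol j}$ measures our confidence that the current site lies in a tile of shape $\boldsymbol j$. When the instance at a leaf does better than we do, the weights of its ancestors grow. This raises our confidence in nearby boxes of the same shape.

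The ingredients are known. We use the multiplicative update of [5], a tree prior in the style of [17], and the usual averaging over active specialists [3]. What is new is the choice of trees, and the proof that they describe every tiling cheaply.

### 3.2 Comparison to RESET

At each dyadic interval, RESET hedges between using one action on the whole interval and recursing on its halves. The direct extension to boxes would hedge over the $D$ ways of halving. In the plane, every non-trivial tiling by dyadic boxes is split by one of the two midlines, so this recursion is available. In three dimensions there need be no such cut [2]. Refining a tiling until it can be cut recursively may raise the number of tiles from $k$ to order $k^{4/3}$ [10].

MOSAIC never cuts the tiling recursively. The internal vertices of its trees may slice through many tiles, because they serve only to locate the tiles of one shape. Accordingly, a whole tree uses the learning rate suited to its leaves. The trees interact only through the final average.

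### 3.3 PEEL

Now let $V$ be arbitrary. Let $\kappa\ge0$ be the least number such that every non-empty $U\subseteq V$ has at most $e^{\kappa|U|}$ tilings.

By *Hedge* with prior $\pi$ and rate $\eta$ we mean the following rule. It plays the weighted mean of the actions of finitely many experts, giving an expert $g$ of past loss $L$ the weight $\pi(g)e^{-\eta L}$.

For each non-empty $U\subseteq V$ we define, by induction on $n:=|U|$, an algorithm PEEL$(U)$ that sees only the trials with $v_t\in U$. For $k\in[T]$ let $m_k:=16Dk$.

A *$k$-move* consists of a sequence in $U^{m_k}$ and a tiling $\mathcal T$ of the set of its entries. Its *pieces* are the sets $U\cap\operatorname{box}(A)$ for $A\in\mathcal T$. Its *remainder* $U'$ is the set of sites of $U$ lying in no piece. The pieces are disjoint, and $U'\ne U$. Each move defines an expert, which runs the base algorithm separately on each piece and runs PEEL$(U')$ on the remainder.

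Let $\pi_k$ be the distribution on $k$-moves that draws the sequence uniformly and then draws $\mathcal T$ uniformly. PEEL$(U)$ has two levels:

1. For each $k$, it combines the $k$-moves by Hedge with prior $\pi_k$ and rate $\sqrt{m_k(1+\kappa)/n}$.
2. It combines these $T$ algorithms by Hedge with prior proportional to $1/(k(k+1))$ and rate $1/\sqrt n$.

The algorithm PEEL is PEEL$(V)$.

## 4 Analysis

We now prove Theorems 2.2, 2.4 and 2.5, in that order. The proofs of the lemmas are in Appendix A.

### 4.1 The Regret of a Single Shape

Fix a tiling $\mathcal S$ of the grid. We first pass to dyadic boxes.

**Lemma 4.1.** *There is a tiling $\mathcal F$ of $V$ by dyadic boxes with $R^\dagger(\mathcal S)\le R^\dagger(\mathcal F)$ and $\|\mathcal F\|\le c^D\|\mathcal S\|$.*

Let $\mathcal F_{\boldsymbol j}$ be the set of tiles of $\mathcal F$ with shape $\boldsymbol j$. These are leaves of $\mathcal B_{\boldsymbol j}$. Let $\mathcal A_{\boldsymbol j}$ consist of these leaves and all their ancestors in $\mathcal B_{\boldsymbol j}$. The next lemma says that every vertex of $\mathcal A_{\boldsymbol j}$, however large its box, costs only as much as a leaf.

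**Lemma 4.2.** *For every shape $\boldsymbol j$ we have:*

$$\sum_{B\in\mathcal F_{\boldsymbol j}}\ \sum_{t:\,v_t\in B}r_t^{\boldsymbol j}\ \le\ \sum_{t\in[T]}p_t^{\boldsymbol j}r_t^{\boldsymbol j}+2^{1+|\boldsymbol j|/2}\big((D+2)|\mathcal A_{\boldsymbol j}|+1\big)\,.$$

By convexity of $\ell_t$ and the choice of $\boldsymbol x_t$, we have $\sum_{\boldsymbol j}p_t^{\boldsymbol j}r_t^{\boldsymbol j}\le0$ on every trial. We also have $\sum_{\boldsymbol j}2^{|\boldsymbol j|/2}\le c^D\sqrt T\le c^D\|\mathcal F\|$. Summing Lemma 4.2 over all shapes, and adding the regret of the base algorithm on each tile, gives:

$$R^\dagger(\mathcal F)\le(\gamma+2c^D)\|\mathcal F\|+2(D+2)\sum_{\boldsymbol j}2^{|\boldsymbol j|/2}|\mathcal A_{\boldsymbol j}|\,.\tag{1}$$

### 4.2 The Doubling Property

A tile can have logarithmically many ancestors, so we must show that the last sum in Equation (1) does not reintroduce a logarithm. For a dyadic box $Q$, let $M(Q)$ be the total size of the tiles of $\mathcal F$ that lie entirely inside $Q$. The key fact is the following, which is proved by a checkerboard colouring.

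**Lemma 4.3.** *For every dyadic box $Q\ne V$ we have $M({\uparrow}Q)\ge2M(Q)$.*

So the ancestor at height $h$ of a tile $B$ contains whole tiles of total size at least $2^h|B|$. This may be a tiny fraction of the ancestor, and the tiles may have any shapes. It is nevertheless enough for those tiles to pay for the ancestor.

**Lemma 4.4.** *We have:*

$$\sum_{\boldsymbol j}2^{|\boldsymbol j|/2}|\mathcal A_{\boldsymbol j}|\le(4D)^{D+1}\|\mathcal F\|\,.$$

Substitute this into Equation (1) and note that $2c^D+2(D+2)(4D)^{D+1}\le2(4D)^{D+2}$. Lemma 4.1 then gives Theorem 2.2.

### 4.3 The Peeling Recursion

Now let $V$ be arbitrary, and fix a tiling $\mathcal S$ and one comparator action for each tile. Order the tiles so that their sizes are $\Lambda_1\ge\Lambda_2\ge\cdots$, with $\Lambda_j:=0$ for $j>|\mathcal S|$. For $n\in[T]$, let $k(n)$ be the least $k\ge1$ with $\sum_{j>k}\Lambda_j\le n/2$. Let $\rho(U)$ be the loss of PEEL$(U)$ minus the loss of the comparators on the sites of $U$, with $\rho(\emptyset):=0$.

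We need the standard bound for Hedge.

**Lemma 4.5.** *Over $n$ trials, and for any set $\mathcal G$ of experts with $\pi(\mathcal G)>0$, the loss of Hedge exceeds the largest loss of an expert in $\mathcal G$ by at most $\ln(1/\pi(\mathcal G))/\eta+\eta n/8$.*

Call a move on $U$ *good* if each of its pieces lies within a single tile of $\mathcal S$ and its remainder has at most $3|U|/4$ sites.

**Lemma 4.6.** *For non-empty $U\subseteq V$ and $k=k(|U|)$, the good $k$-moves have probability at least $e^{-m_k(1+\kappa)}$ under $\pi_k$.*

Let $n=|U|$ and $k=k(n)$. We compare PEEL$(U)$ with the good $k$-move of largest loss. By Lemmas 4.5 and 4.6 there are three costs:

- The outer Hedge costs at most $\sqrt n\,(\ln(k(k+1))+1/8)\le3\sqrt{kn}$.
- The inner Hedge costs at most $\frac98\sqrt{m_k(1+\kappa)n}$.
- The base algorithm costs at most $\gamma\sqrt{m_kn}$ over the pieces, as there are at most $m_k$ of them.

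So there is a set $U'\subset U$ with $|U'|\le3n/4$ and:

$$\rho(U)\le\rho(U')+8\sqrt D\left(\gamma+\sqrt{1+\kappa}\right)\sqrt{k(n)\,n}\,.\tag{2}$$

To sum the recursion we use a version of Stechkin's inequality from approximation theory.

**Lemma 4.7.** *If $n_0,n_1,\ldots\in[T]$ is a finite sequence with $n_{i+1}\le3n_i/4$, then $\sum_i\sqrt{k(n_i)\,n_i}\le30c\,\|\mathcal S\|$.*

Iterating Equation (2) from $U=V$ and taking the supremum over the comparators gives:

$$R^\dagger(\mathcal S)\le240c\sqrt D\left(\gamma+\sqrt{1+\kappa}\right)\|\mathcal S\|\,.\tag{3}$$

### 4.4 Counting Tilings

It remains to bound $\kappa$.

**Lemma 4.8.** *We always have $\kappa\le D\ln(2+\log_2T)$. If $D\le3$ then $\kappa$ is at most an absolute constant.*

Substituting into Equation (3) proves Theorem 2.4.

### 4.5 The Lower Bound

We build a set of sites that can be tiled by long paths in many ways. A *layered graph* of depth $s$ is a finite set of points, partitioned into layers $1,\dots,s$, with directed edges running from each layer to the next. Paths are directed, and a single vertex counts as a path. We call the graph *switchable* if both:

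- Any two vertex-disjoint paths have disjoint bounding boxes.
- The edges between any two consecutive layers, ignoring direction, form disjoint $8$-cycles that cover both layers.

In a switchable graph, any choice of one perfect matching in each cycle gives a tiling by paths of $s$ sites.

**Lemma 4.9.** *For every $s\ge1$ there is a switchable graph of depth $s$ in $\mathbb{R}^4$ with $T_s:=s\,2^{2^s-2}$ vertices.*

**Lemma 4.10.** *Put independent uniform signs $\sigma_v$ on a switchable graph with $N$ vertices and depth $s\ge2$. Using the signs and independent randomness, we can choose a tiling by paths of $s$ sites, and labels $y_v\in\{-1,1\}$ that are constant on each tile, such that $\mathbb E\sum_v\sigma_vy_v\ge N/10$.*

Given $T\ge8=T_2$, take the largest $s$ with $T_s\le T$. Place $\lfloor T/T_s\rfloor$ translates of the graph of Lemma 4.9 far apart. Together they form a switchable graph with $N\ge T/2$ vertices. Put any remaining sites far away, as one extra tile with comparator $0$. For $D>4$, append zero coordinates.

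Draw the signs uniformly and let $\mathcal S$ be the tiling given by Lemma 4.10, together with the extra tile. Every algorithm has $\mathbb E[\sigma_{v_t}x_t]=0$, so $\mathbb E[R^\dagger(\mathcal S)]\ge N/20$. On the other hand, we always have:

$$\|\mathcal S\|=N/\sqrt s+\sqrt{T-N}\le2N/\sqrt s\,.$$

So some choice of signs and tiling has $R^\dagger(\mathcal S)\ge\sqrt s\,\|\mathcal S\|/40$, in expectation over any randomness of the algorithm. Finally, $\ln\ln T\le\ln\ln T_{s+1}\le s+1\le3s/2$. This proves Theorem 2.5.

## References

[1] M. Ajtai, V. Chvátal, M. Newborn and E. Szemerédi. Crossing-free subgraphs. *Annals of Discrete Mathematics*, 1982.

[2] O. Angel, A. Holroyd, G. Kozma, J. Wästlund and P. Winkler. The phase transition for dyadic tilings. arXiv:1107.2636.

[3] A. Blum and Y. Mansour. From external to internal regret. *JMLR*, 2007.

[4] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

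[5] N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

[6] S. Chatterjee and S. Goswami. Spatially adaptive online prediction of piecewise regular functions. arXiv:2203.16587.

[7] A. Daniely, A. Gonen and S. Shalev-Shwartz. Strongly adaptive online learning. *ICML*, 2015.

[8] Y. Freund, R. Schapire, Y. Singer and M. Warmuth. Using and combining predictors that specialize. *STOC*, 1997.

[9] D. Helmbold and R. Schapire. Predicting nearly as well as the best pruning of a decision tree. *Machine Learning*, 1997.

[10] J. Hershberger, S. Suri and C. Tóth. Binary space partitions of orthogonal subdivisions. *SIAM Journal on Computing*, 2005.

[11] K.-S. Jun, F. Orabona, S. Wright and R. Willett. Improved strongly adaptive online learning using coin betting. *AISTATS*, 2017.

[12] H. Luo and R. Schapire. Achieving all with no parameters: AdaNormalHedge. *COLT*, 2015.

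[13] S. Pasteris, C. Hicks, V. Mavroudis and M. Herbster. Online convex optimisation: the optimal switching regret for all segmentations simultaneously. *NeurIPS*, 2024.

[14] A. Scott and D. Wood. Separation dimension and degree. *Mathematical Proceedings of the Cambridge Philosophical Society*, 2021. arXiv:1811.08994.

[15] I. Tomon and D. Zakharov. Turán-type results for intersection graphs of boxes. *Combinatorics, Probability and Computing*, 2021.

[16] Y. Wang, W. Yang, S. Yang, W. Jiang, Y. Wan and L. Zhang. From switching to dynamic regret: a simple reduction via unbiased random sequences. arXiv:2609.20968.

[17] F. Willems, Y. Shtarkov and T. Tjalkens. The context-tree weighting method: basic properties. *IEEE Transactions on Information Theory*, 1995.

[18] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A Proofs

This appendix proves the lemmas of Section 4.

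### A.1 Lemma 4.1

Every site in the bounding box of a tile belongs to that tile, so each tile of the grid is a product of intervals. By Lemma 4.7 of [13], the maximal dyadic intervals inside an interval of length $n$ partition it, and the square roots of their lengths sum to at most $c\sqrt n$. Partition each side of each tile in this way and take products. This gives $\mathcal F$ with $\|\mathcal F\|\le c^D\|\mathcal S\|$. Since $\mathcal F$ refines $\mathcal S$, we have $R^\dagger(\mathcal S)\le R^\dagger(\mathcal F)$.

### A.2 Lemma 4.2

We drop the index $\boldsymbol j$ from $W$, $\eta$, $p_t$, $r_t$ and $\mathcal A$. We always have $|\delta|\le\eta\le1/2$, so all weights stay positive.

Let $g(w):=1-\theta+\theta w$. Multiplying $w$ by $1+\delta$ multiplies $g(w)$ by $1+\mu(w)\delta$. The update therefore preserves, at every internal vertex $Q$, the identity:

$$W(Q)=\prod_{Q'\text{ child of }Q}g(W(Q'))\tag{4}$$

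which holds initially as $g(1)=1$. For the same reason, trial $t$ multiplies $\Psi:=g(W(V))$ by $1+\eta p_tr_t$. So after the last trial:

$$\ln\Psi\le\eta\sum_{t\in[T]}p_tr_t\,.\tag{5}$$

Now expand $\Psi$ downwards from the root. At a vertex in $\mathcal A$, use $g(w)\ge\theta w$ and then, if the vertex is internal, Equation (4). At a vertex outside $\mathcal A$, use $g(w)\ge1-\theta$ and stop. The second case occurs at most $1+2^D|\mathcal A|$ times. Since $1-\theta\ge1/2$ and $(1-\theta)^{2^D}\ge1/4$, we obtain:

$$\ln\Psi\ge\sum_{B\in\mathcal F_{\boldsymbol j}}\ln W(B)-\big((D+2)|\mathcal A|+1\big)\ln2\,.\tag{6}$$

For a leaf $B$, the inequality $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$ gives:

$$\ln W(B)=\sum_{t:\,v_t\in B}\ln(1+\eta r_t)\ge\eta\sum_{t:\,v_t\in B}r_t-\frac14$$

because $\eta^2|B|=1/4$. Combine this with Equations (5) and (6), using $|\mathcal F_{\boldsymbol j}|\le|\mathcal A|$ and $(D+2)\ln2+1/4\le D+2$. Dividing by $\eta$ gives the result.

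### A.3 Lemma 4.3

Let $I\ne\emptyset$ be the set of coordinates in which $Q$ is not full. For $v\in{\uparrow}Q$ and $i\in I$, let $\chi_i(v_i)$ be $1$ if $v_i$ lies in the $i$-th side of $Q$, and $-1$ otherwise. Let $\chi(v):=\prod_{i\in I}\chi_i(v_i)$. Each $\chi_i$ sums to zero over the $i$-th side of ${\uparrow}Q$, so $\chi$ sums to zero over ${\uparrow}Q$. We split this sum according to the tiles of $\mathcal F$.

Suppose that a tile $B$ meets ${\uparrow}Q$ but is not contained in it. As dyadic intervals are nested or disjoint, some side $i$ of $B$ strictly contains side $i$ of ${\uparrow}Q$. That side of ${\uparrow}Q$ is then not full, so $i\in I$. The sum of $\chi$ over the box $B\cap{\uparrow}Q$ factorises over the coordinates, and its $i$-th factor is zero. So $B$ contributes nothing.

The tiles inside $Q$ contribute exactly $M(Q)$, since $\chi=1$ on $Q$. The other tiles inside ${\uparrow}Q$ contribute at least $-(M({\uparrow}Q)-M(Q))$. Hence $0\ge2M(Q)-M({\uparrow}Q)$.

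### A.4 Lemma 4.4

Let $\epsilon:=1/(2D)$ and $\beta:=1/2+\epsilon\le1$. Take $Q\in\mathcal A_{\boldsymbol j}$ at height $h$. It is obtained from a tile of size $2^{|\boldsymbol j|}$ by $h$ enlargements, so Lemma 4.3 gives $M(Q)\ge2^{|\boldsymbol j|+h}$. As $z\mapsto z^\beta$ is subadditive:

$$1\le\sum_{B\in\mathcal F:\,B\subseteq Q}\left(|B|\,2^{-|\boldsymbol j|-h}\right)^\beta\,.$$

Multiply by $2^{|\boldsymbol j|/2}$ and sum over all $\boldsymbol j$ and all $Q\in\mathcal A_{\boldsymbol j}$. The left side becomes the quantity that we wish to bound. We bound the total contribution of a fixed tile $B$, of shape $\boldsymbol b$, to the right side.

For each pair $(\boldsymbol j,h)$, at most one vertex of $\mathcal B_{\boldsymbol j}$ at height $h$ contains $B$. If one does, then $m_i:=j_i+h-b_i\ge0$ for all $i\in[D]$. Since $|\boldsymbol j|=|\boldsymbol b|+|\boldsymbol m|-Dh$, the contribution of this pair is $2$ raised to the power:

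$$\frac{|\boldsymbol j|}2+\beta\big(|\boldsymbol b|-|\boldsymbol j|-h\big)=\frac{|\boldsymbol b|}2-\epsilon\big(|\boldsymbol m|-Dh\big)-\beta h=\frac{|\boldsymbol b|}2-\epsilon\big(|\boldsymbol m|+h\big)\,.$$

The pair $(\boldsymbol m,h)$ determines $(\boldsymbol j,h)$. Summing $D+1$ geometric series, the contribution of $B$ is at most $\sqrt{|B|}\,(1-2^{-\epsilon})^{-(D+1)}$. The result follows from $1-2^{-\epsilon}\ge\epsilon/2=1/(4D)$.

### A.5 Lemma 4.5

This is the usual argument, as in Chapter 2 of [4]. Let $L$ be the loss of Hedge and let $L'$ be the largest loss in $\mathcal G$. By Hoeffding's lemma and convexity, the final total weight is at most $\exp(-\eta L+\eta^2n/8)$. It is also at least $\pi(\mathcal G)\exp(-\eta L')$. Take logarithms.

### A.6 Lemma 4.6

Write $n:=|U|$ and $m:=m_k$. For any sequence in $U^m$, the partition that $\mathcal S$ induces on its entries is a tiling. Given the sequence, $\pi_k$ selects this tiling with probability at least $e^{-\kappa m}$. Each resulting piece lies in the bounding box of a tile of $\mathcal S$, and hence in that tile. It therefore suffices to show that, for at least half of all sequences, the induced tiling leaves a remainder of size at most $3n/4$.

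Call a site of $U$ *missed* if it lies in one of the $k$ largest tiles but in no piece. Draw the sequence uniformly, and draw one further independent uniform site of $U$. If this last draw is missed then, among the draws in its tile, it is the unique largest or unique smallest in some coordinate. Over the $k$ largest tiles, at most $2Dk$ of the $m+1$ draws have this property. By exchangeability, the last draw is missed with probability at most $2Dk/(m+1)<1/8$.

So the expected number of missed sites is below $n/8$. By Markov's inequality it is at most $n/4$ for at least half of all sequences. The other tiles hold at most $n/2$ sites, by the definition of $k(n)$.

### A.7 Lemma 4.7

For $l\ge0$ let $\lambda_l:=\sum_{j\ge2^l}\Lambda_j$. The minimality of $k(n)$ gives $\sum_{j\ge k(n)}\Lambda_j>n/2$, and this is also true when $k(n)=1$. So every $i$ with $2^l\le k(n_i)<2^{l+1}$ has $n_i<2\lambda_l$. As the $n_i$ decrease geometrically, these indices contribute at most:

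$$\frac{\sqrt{2^{l+1}\cdot2\lambda_l}}{1-\sqrt{3/4}}\le15\sqrt{2^l\lambda_l}\,.$$

Since the $\Lambda_j$ are non-increasing, $\lambda_l\le\sum_{q\ge l}2^q\Lambda_{2^q}$. Hence:

$$\sum_{l\ge0}\sqrt{2^l\lambda_l}\le\sum_{q\ge0}\sqrt{2^q\Lambda_{2^q}}\sum_{l=0}^q2^{l/2}\le c\sum_{q\ge0}2^q\sqrt{\Lambda_{2^q}}\le2c\sum_{j\ge1}\sqrt{\Lambda_j}$$

which gives the result.

### A.8 Lemma 4.8

Take $U\subseteq V$ with $|U|=m\ge1$. A small enough perturbation of the points preserves every tiling. So we may assume that no two points agree in any coordinate.

**Any dimension.** Replace each coordinate by its rank, so that $U\subseteq[2^\tau]^D$ with $\tau=\lceil\log_2m\rceil$. For a tile $A$, let $Q(A)$ be the smallest dyadic box containing it. In each coordinate, either the side of $Q(A)$ is a single point, or $A$ has points in both halves of it. So the centre of $Q(A)$ lies in $\operatorname{box}(A)$. Distinct tiles of a tiling therefore have distinct boxes $Q(A)$.

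Label each point with the shape of $Q(A)$, where $A$ is its tile. A point and its label determine $Q(A)$, so the labels determine the tiling. Hence there are at most $(\tau+1)^{Dm}$ tilings.

**Dimension at most three.** We may take $D=3$. Call two pairs of points *conflicting* if they share no point but their bounding boxes meet. Theorem 2 of [14] states that graphs of separation dimension at most three have bounded average degree. In our terms, there is an absolute constant $\kappa_0\ge1$ such that a conflict-free set of pairs on any $w$ points of $\mathbb{R}^3$ has at most $\kappa_0w$ pairs.

Given a tiling, join the points of each tile into a path in order of their first coordinate. The resulting set of pairs is conflict-free, and its components are the tiles. So it suffices to count conflict-free sets. We follow the approach of [1] to crossing-free graphs.

Let $a:=2\kappa_0m$, and consider a set of $e\ge a$ pairs with $X$ conflicts. Keep each point independently with probability $p:=a/e$, and then delete one pair from each surviving conflict. What is left is conflict-free, so taking expectations gives $p^2e-p^4X\le\kappa_0pm$. Thus $X\ge e^3/(2a^2)$, and some pair conflicts with $d\ge(e/a)^2$ others.

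Define:

$$z_i:=\min\left\{1,\,2(a/i)^{4/3}\right\}\quad;\quad F(e):=\prod_{i=1}^e(1+z_i)\,.$$

We show by induction that any set of $e$ pairs has at most $F(e)$ conflict-free subsets. If $e=0$ or $z_e=1$ then $F(e)=2^e$ and there is nothing to prove. Otherwise $e>a$, and we take a pair with $d\ge(e/a)^2$ conflicts. A conflict-free subset either omits this pair, or contains it and omits those $d$ others. As the $z_i$ are non-increasing, the number of such subsets is at most:

$$F(e-1)+F(e-1-d)\le F(e-1)\left(1+(1+z_e)^{-d}\right)\,.$$

Since $z_e\le1$ and $z_e^3d^2\ge8$, we have $(1+z_e)^d\ge2^{z_ed}\ge(z_ed)^2/8\ge1/z_e$. So the right side is at most $F(e)$, completing the induction. Finally:

$$\ln F(e)\le\sum_{i\ge1}z_i\le a+\int_a^\infty2(a/u)^{4/3}\,du=7a=14\kappa_0m\,.$$

Hence $\kappa\le14\kappa_0$.

### A.9 Lemma 4.9

Write the position of a vertex $v$ as $(v',v'')\in\mathbb{R}^2\times\mathbb{R}^2$, and call the two factors the first and second *planes*. Call the last layer the *top*. We maintain three properties:

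- **(a)** All four coordinates strictly increase along each edge.
- **(b)** Vertex-disjoint paths have disjoint bounding boxes.
- **(c)** For any top vertex $p$, any other vertex $v$ and either plane, $p$ strictly exceeds $v$ in at least one coordinate of that plane.

Note that (b) makes the positions distinct. A single vertex has all three properties. We describe two operations that preserve them, each using a sufficiently small $\epsilon>0$.

**Splitting.** Give each top vertex $p$ two children, at $p+\epsilon(1,2,1,2)$ and $p+\epsilon(2,1,2,1)$. The children form a new top layer.

Property (a) is clear. Property (c) holds for a child against its parent and its sibling by inspection. Against any other vertex it follows from the old (c), as $\epsilon$ is small.

For (b), take two vertex-disjoint paths. If one consists of a single child, then (c) and (a) separate it from the other. Otherwise, deleting the children leaves two vertex-disjoint old paths. Their boxes are disjoint, and restoring the children moves each face by at most $2\epsilon$.

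**Merging.** Let $U$ be the vertex set and $P$ the top layer. The new vertex set is $(U\times P)\cup(P\times U)$, and the vertex $(u,v)$ is placed at:

$$(u'+\epsilon v',\ v''+\epsilon u'')\,.$$

For $p,q\in P$, the *row* $U\times\{q\}$ and the *column* $\{p\}\times U$ each receive a copy of the old layers and edges. The depth is unchanged and the top layer is $P\times P$. Each row or column is the image of the old graph under a map that is increasing and affine in each coordinate separately. So (a) holds, and (b) holds within each row and column.

Rows and columns share only top vertices, which have no outgoing edges. So every path lies within a row or a column. Row $q$ lies within $\mathcal O(\epsilon)$ of $q''$ in the second plane, and the points $q''$ are distinct by (c). Hence distinct rows have disjoint boxes. The same holds for columns, using the first plane.

Now take vertex-disjoint paths in row $q$ and column $p$. They do not both end at $(p,q)$. Suppose that the first ends at $(u,q)$ with $u\ne p$. By (c), $p'$ exceeds $u'$ in some coordinate. In that coordinate, for small $\epsilon$, the whole of column $p$ exceeds $(u,q)$, and so by (a) it exceeds the whole of the first path. The other case is symmetric, using the second plane. This proves (b).

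For (c), compare $(p,q)\in P\times P$ with $(u,v)\ne(p,q)$ in the first plane. If $u\ne p$, use a coordinate in which $p'$ exceeds $u'$. If $u=p$ then $v\ne q$, and we use a coordinate in which $q'$ exceeds $v'$. The second plane is symmetric.

**The graph.** Start from a single vertex and, $s-1$ times, split and then merge. If all layers have size $k$ before such a round, then all have size $4k^2$ after it. So at depth $s$ each layer has size $2^{2^s-2}$.

It remains to check the cycles. Let $p$ and $q$ be top vertices before a round, possibly equal, with children $p_0,p_1$ and $q_0,q_1$. After the round, the vertex $(p_i,q_j)$ has exactly two incoming edges, from $(p,q_j)$ and from $(p_i,q)$. These eight edges form an $8$-cycle. As $p$ and $q$ vary, the cycles are disjoint and cover the last two layers. The edges between earlier layers form disjoint copies of the old cycles.

### A.10 Lemma 4.10

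Label the first layer with independent uniform signs, independently of $\sigma$. Suppose that layer $i$ has been labelled, and consider an $8$-cycle between layers $i$ and $i+1$. Its two perfect matchings would pass label vectors $\boldsymbol y$ and $\tilde{\boldsymbol y}$ to its four upper vertices. Let $\boldsymbol\sigma$ be the vector of signs at those vertices. Choose the matching whose label vector has the larger inner product with $\boldsymbol\sigma$, breaking ties with a fair coin. The chosen edges form vertex-disjoint paths of $s$ sites that cover the graph. They therefore form a tiling, and the labels are constant on its tiles.

Condition on everything up to layer $i$. Negating $\boldsymbol\sigma$ reverses the preference between the two matchings, so the choices in the different cycles are independent fair coins. The matching between layers $i$ and $i+1$ is thus independent of the labels of layer $i$. By induction, the labels within each layer are independent and uniform.

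In a given cycle, $\boldsymbol y=\tilde{\boldsymbol y}$ only if all four lower labels agree, which has probability $1/8$. Otherwise $\boldsymbol y-\tilde{\boldsymbol y}$ has an entry of magnitude $2$. In that case, as $\boldsymbol\sigma$ is independent of the lower labels, Jensen's inequality shows that $|\boldsymbol\sigma\cdot(\boldsymbol y-\tilde{\boldsymbol y})|$ has conditional mean at least $2$. Hence:

$$\mathbb E\max\{\boldsymbol\sigma\cdot\boldsymbol y,\ \boldsymbol\sigma\cdot\tilde{\boldsymbol y}\}=\tfrac12\,\mathbb E\,|\boldsymbol\sigma\cdot(\boldsymbol y-\tilde{\boldsymbol y})|\ge\tfrac78\,.$$

There are $(s-1)N/(4s)\ge N/8$ cycles, and the first layer contributes zero in expectation. So $\mathbb E\sum_v\sigma_vy_v\ge7N/64\ge N/10$.
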